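# AXIS MODELS AND THE COST OF AN UNKNOWN DIAGONAL SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a $C^2$ function on $\mathbb R^n$ whose Hessian lies everywhere between $D$ and $\kappa D$, where $D$ is a positive diagonal matrix. If $D$ is known, $O(\sqrt\kappa\log(1/\epsilon))$ separable subproblems reduce a given bound on the optimality gap by the factor $\epsilon$. We show that if only $\kappa$ is known, the worst-case number of iterations in high dimension is of exact order $\kappa\log(1/\epsilon)$. The upper bound is attained, under linear constraints, by linear programs built from Meyer's piecewise-linear approximation along the coordinate axes. The lower bound holds for large $\kappa$, small $\epsilon$, and $n$ at least a fixed power of $\kappa/\epsilon$. It applies to every randomized method, even one that obtains all derivatives of $f$ at $e^{\sqrt n}$ points per iteration.

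Quadratic objectives behave differently. Given the diagonal of the Hessian and a crude bound on its optimal scaled condition number $\kappa^*$, a randomized algorithm in exact arithmetic finds a nearly optimal diagonal scaling with $\sqrt{\kappa^*}$ matrix-vector products, up to logarithmic factors. The best earlier exponent known to us is $3/2$.

## 1. Introduction

Our subject is the problem

$$\text{(NLP)}\qquad \min_x\ f(x)\quad s.t.\quad x\in X:=\{x\in\mathbb R^n \mid Ax\le b\},$$

where $X$ is nonempty. The optimal value is denoted by $f^*$.

The trust region method of [Meyer 85] replaces $f$ by the sum of its restrictions to the coordinate lines through the current point. We call this sum the *axis model*. Because it is separable, its piecewise-linear interpolant gives subproblems with the constraint structure of (NLP). Any other separable model has the same advantage, and some may fit $f$ much better. We ask whether an algorithm can gain by searching for a better one.

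Let $\mathcal F(\kappa)$ be the class of $C^2$ functions on $\mathbb R^n$ for which *some* positive diagonal matrix $D$ satisfies

$$D\preceq\nabla^2f(x)\preceq\kappa D\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$

Thus some separable quadratic matches the curvature of $f$ to within the factor $\kappa$. A method is given $\kappa$, a point $x^0\in X$, and a positive bound $\Delta_0\ge f(x^0)-f^*$. It must find $x\in X$ with $f(x)-f^*\le\epsilon\Delta_0$. If it is also given $D$, then $O(\sqrt\kappa\log(1/\epsilon))$ accelerated gradient steps suffice [Nesterov 04]. We prove three results for the case in which $D$ is *not* given.

* The axis model solves the problem with $O(\kappa\log(1/\epsilon))$ linear programs (Theorem 1, section 3).
* For large $\kappa$, small $\epsilon$, and $n\ge(\kappa/\epsilon)^C$, no method based on local information improves on this number of iterations by more than a constant factor, even without constraints (Theorem 2, section 4). This is the main result.
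* For quadratic $f$, a randomized algorithm that starts from the axis model finds a nearly optimal $D$. Up to logarithmic factors, it costs as much as one optimally preconditioned linear solve (Theorem 3, section 5).

In the worst case, therefore, ignorance of the best scaling cancels the whole gain from acceleration. No rule for adapting per-variable step sizes can recover it in high dimension, and neither can a model with cross terms.

## 2. Separable approximation

Fix a center $\bar x\in X$. Following [Meyer 85], put $h(d):=f(\bar x+d)-f(\bar x)$ and $s_j(t):=h(te^j)$, where $e^j$ is the $j$th unit vector. We use the axis model with its linear part removed:

$$S(d):=\sum_{j=1}^n s_j(d_j)-\nabla f(\bar x)d .$$

Then $S(0)=0$ and $\nabla S(0)=0$. The first lemma compares $S$ with an arbitrary separable model, which need not be quadratic.

**Lemma 1:** Let $f$ be $C^2$, and let $\varphi$ be a separable convex $C^2$ function with $\nabla^2\varphi\preceq\nabla^2f\preceq\kappa\nabla^2\varphi$ everywhere. Then for all $x=\bar x+d$,

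$$\nabla^2\varphi(x)\preceq\nabla^2S(d)\preceq\kappa\nabla^2\varphi(x),\qquad \kappa^{-1}\nabla^2S(d)\preceq\nabla^2f(x)\preceq\kappa\nabla^2S(d).$$

Pf: The number $s_j''(d_j)$ is the $j$th diagonal entry of $\nabla^2f(\bar x+d_je^j)$. This point has the same $j$th coordinate as $x$, so the entry lies between $\varphi_j''(x_j)$ and $\kappa\varphi_j''(x_j)$. This gives the first pair of inequalities. The second pair follows from the first and the hypothesis. ∎

So the axis model loses at most a square, $\kappa^2$ in place of $\kappa$. For quadratics it amounts to Jacobi scaling. In that case the bound $n\kappa$ is due to [van der Sluis 69], and the bound $\kappa^2$, with examples showing that its order is attained, to [Jambulapati, et al 23]. The axis model is also used in material optimization [Gangl, et al 23].

Several recent methods instead try to *learn* a good scaling of a non-quadratic function. For unconstrained problems, the multidimensional backtracking of [Kunstner, et al 23] takes $O(\sqrt n\,\kappa\log(1/\epsilon))$ accepted steps. The online scaling of [Gao, et al 25] takes $O(\kappa\log(1/\epsilon))$ steps asymptotically as $\epsilon\to0$. The classical lower bound [Nesterov 04] is of order $\sqrt\kappa\log(1/\epsilon)$, which leaves room for a method that both learns the scaling and accelerates. Section 4 rules out such a method in high dimension.

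We now pass to a piecewise-linear model. Let $f$ satisfy (1), write $\|d\|_D^2:=d^TDd$, and let $\Delta>0$ be an upper bound on $f(\bar x)-f^*$. Lemma 1 gives $D\preceq\nabla^2S\preceq\kappa D$, so the computable number $q_j:=2S(e^j)$ lies in $[D_{jj},\kappa D_{jj}]$. Define the trust region

$$Y:=\{d\mid \bar x+d\in X,\ |d_j|\le\alpha_j\ \text{for all } j\},\qquad \alpha_j:=\sqrt{2\kappa\Delta/q_j}.$$

Let $\tilde S$ be obtained by interpolating the $j$th term of $S$ linearly between the multiples of $\alpha_j/M$, where $M:=\lceil2\kappa\sqrt n\,\rceil$. For a cost vector $c$, the subproblem is

$$PL(c)\qquad \min_d\ \tilde S(d)+cd\quad s.t.\quad d\in Y.$$

It is equivalent to a linear program with the constraints of (NLP) and bounded segment variables.

**Lemma 2:** Let $\bar x+d^*$ solve (NLP). Then $d^*\in Y$ and $S(d^*)\le\kappa\Delta$. Moreover, $0\le\tilde S-S\le\Delta/16$ on $Y$.

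Pf: Optimality and (1) give $\frac12\|d^*\|_D^2\le\Delta$. Hence $q_j(d_j^*)^2\le2\kappa\Delta$ and $S(d^*)\le\frac\kappa2\|d^*\|_D^2\le\kappa\Delta$. The interpolation error in the $j$th term is nonnegative and at most

$$\kappa D_{jj}\alpha_j^2/(8M^2)\le\kappa^2\Delta/(4M^2)\le\Delta/(16n).\qquad∎$$

## 3. An accelerated piecewise-linear trust region algorithm

The algorithm below is the accelerated scheme of [Nesterov 05], in the one-subproblem form of [Tseng 08], with restarts. Its particular feature is that the axis model serves as the proximity function, so $D$ appears only in the analysis. Put $\omega_i:=i/(4\kappa)$ and $\Omega_i:=i(i+1)/(8\kappa)$, so that $\Omega_i=\Omega_{i-1}+\omega_i$.

**Algorithm APL**

(0) Set $\bar x=x^0$, $\Delta=\Delta_0$, and $N=\lceil6\kappa\rceil$.

(1) Construct $Y$ and $\tilde S$. Set $d^0=z^0=0$ and $c^0=0$.

(2) For $i=1,\dots,N$, set
$$y^i=(\Omega_{i-1}d^{i-1}+\omega_iz^{i-1})/\Omega_i,\qquad c^i=c^{i-1}+\omega_i\nabla h(y^i),$$
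let $z^i$ solve $PL(c^i)$, and set $d^i=(\Omega_{i-1}d^{i-1}+\omega_iz^i)/\Omega_i$.

(3) Set $\bar x\leftarrow\bar x+d^N$ and $\Delta\leftarrow\Delta/2$, and go to (1). ∎

**Theorem 1:** Let $f\in\mathcal F(\kappa)$, $x^0\in X$, and $f(x^0)-f^*\le\Delta_0$. After $k$ passes of Algorithm APL, $\bar x\in X$ and $f(\bar x)-f^*\le2^{-k}\Delta_0$. For $\epsilon<1$, the gap $\epsilon\Delta_0$ is thus reached with $\lceil6\kappa\rceil\lceil\log_2(1/\epsilon)\rceil$ linear programs and as many gradients.

Pf: Consider one pass, and put $\delta:=\Delta/16$. All points generated lie in $Y$. Let $l_i$ be the tangent affine function of $h$ at $y^i$. Let $\psi_i:=S+\sum_{k\le i}\omega_kl_k$ have minimum $\psi_i^*$ on $Y$, attained at $\hat z^i$. By Lemma 2, $\psi_i(z^i)\le\psi_i^*+\delta$. Since $\nabla^2\psi_i\succeq D$, we get $\frac12\|z^i-\hat z^i\|_D^2\le\delta$. Therefore, for $d\in Y$,

$$\psi_i(d)\ge\psi_i^*+\tfrac12\|d-\hat z^i\|_D^2\ge\psi_i^*+\tfrac14\|d-z^i\|_D^2-\delta .$$

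We claim that $\Omega_ih(d^i)\le\psi_i^*+2i\delta$. This is clear for $i=0$. If it holds for $i-1$, then $h\ge l_i$ gives

$$\begin{aligned}\psi_i^*+2i\delta&\ge\psi_{i-1}(z^i)+\omega_il_i(z^i)+(2i-1)\delta\\
&\ge\Omega_{i-1}l_i(d^{i-1})+\omega_il_i(z^i)+\tfrac14\|z^i-z^{i-1}\|_D^2\\
&=\Omega_i\Big(l_i(d^i)+\frac{\Omega_i}{4\omega_i^2}\|d^i-y^i\|_D^2\Big).\end{aligned}$$

Since $\Omega_i/(4\omega_i^2)\ge\kappa/2$, the last expression is at least $\Omega_ih(d^i)$, which proves the claim.

Finally, $\psi_N^*\le\psi_N(d^*)\le\Omega_Nh(d^*)+\kappa\Delta$. Hence

$$h(d^N)-h(d^*)\le\Big(\frac{8\kappa^2}{N^2}+\frac\kappa N\Big)\Delta\le\frac\Delta2 .\qquad∎$$

## 4. Objective functions that conceal their scaling

In this section $X=\mathbb R^n$, and the notation is independent of that of sections 2 and 3.

A *method* proceeds in rounds. In each round it uses its earlier answers and random bits to select at most $e^{\sqrt n}$ points anywhere in $\mathbb R^n$. At each point it receives any *local* information, meaning information that is the same for two functions that agree near the point. This includes derivatives of all orders. After the last round it returns an arbitrary point. One pass of Algorithm APL takes $\lceil6\kappa\rceil+2$ rounds.

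The classical hard function is a chain of about $\sqrt\kappa\log(1/\epsilon)$ links, of which a method discovers one per round [Nesterov 04]. Randomized and parallel methods are handled by choosing the links at random and flattening the function near zero; see [Nemirovski 94], [Woodworth and Srebro 16], and [Diakonikolas and Guzmán 18]. We use these devices.

The new step is to replace each link by a block of *stiff* and *soft* variables that look alike. A method that knows which variables are soft can cross a block at once. Any other method must first uncover about $\sqrt\kappa$ groups of stiff variables, one per round. The difficulty is to conceal the groups while keeping (1) valid at every point.

Set

$$m:=\lfloor\sqrt\kappa/27\rfloor,\quad L:=\lfloor\tfrac15\log(1/\epsilon)\rfloor,\quad J:=mL,\quad K:=2J,\quad \mu:=1/m^2,\quad N:=\lfloor n/(2mK)\rfloor ,$$

and assume $m\ge2$, $L\ge5$, and $N\ge1$. We use $K$ blocks, each an array of variables with $N$ rows and $2m$ columns. Any remaining variables contribute the sum of their squares to the objective and will be ignored. Norms and gradients refer to the inner product $\langle x,x'\rangle:=(mN)^{-1}\sum_ix_ix_i'$.

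Each variable receives an independent random sign $\xi_i$. In each row, an independent uniform permutation assigns the labels $1,\dots,2m$. Within a block, let $G_t$ $(t\le m)$ be the group of variables with label $t$; these variables are stiff. The other variables are soft and form the group $G_{m+1}$.

Let $a_t(x)$ be the mean of $\xi_ix_i$ over $G_t$, with $a_0:=0$. Let $p_t$ be the vector equal to $\xi_i$ on $G_t\cup\dots\cup G_{m+1}$ and to zero elsewhere. Define the linear forms

$$w_t:=a_t-a_{t-1}\quad(1\le t\le m+1),\qquad y:=\langle p_1,\cdot\rangle=\frac1m\sum_{t\le m}a_t+a_{m+1}.$$

A superscript indicates the block when necessary. The orthogonal projection onto the span of the $p_t$ is $\Pi x=\sum_tw_t(x)p_t$. For a vector $v$ in one block,

$$\|p_t\|^2\le2,\qquad\sum_{t\le m}a_t(v)^2\le m\|v_{\rm stiff}\|^2,\qquad a_{m+1}(v)^2\le\|v_{\rm soft}\|^2.\tag{2}$$

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $[-1,1]$, $\chi=1$ outside $(-2,2)$, and $|\chi'|\le2$. Let $\phi,\psi,\sigma$ be the functions that vanish on $[-1,1]$ and satisfy

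$$\phi''(s)=\chi(s),\qquad\psi''(s)=\chi(s)-\chi(s/4),\qquad\sigma'(s)=\chi(s/2).$$

Then $\phi'',\psi'',\sigma'$ take values in $[0,1]$, and $\theta(s):=s-\sigma(s)$ satisfies $|\theta|\le4$. Also $|\sigma''|\le1$, and $\sigma''(s)\ne0$ only for $2<|s|<4$, where $\phi''=\psi''=1$.

Put $c_t:=m$ for $t\le m$ and $c_{m+1}:=1$, so that $\sum_t c_t^{-1}=2$. With the forms of block $j$ evaluated at $z$, define

$$F_j(z):=\frac12\Big\|z^j-\sum_{t=1}^{m+1}c_t^{-1}\sigma(c_tw_t)p_t\Big\|^2+\frac{17}m\sum_{t=1}^m\phi(mw_t)+17\psi(w_{m+1}).$$

The vector inside the norm is the orthogonal sum of $z^j-\Pi z^j$ and

$$e^j:=\sum_tc_t^{-1}\theta(c_tw_t)p_t,\qquad\text{where}\quad\|e^j\|\le8\sqrt2,\quad|\langle e^j,p_t\rangle|\le16.\tag{3}$$

The blocks are linked by the forms $\ell_j:=w_{m+1}^j-y^{j+1}$:

$$F:=\sum_{j=1}^KF_j+\sum_{j=1}^{K-1}\phi(\ell_j).$$

We write $F''(z;v)$ for the second derivative of $F$ at $z$ along $v$.

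**Lemma 3:** For all $z$ and $v$,

$$\tfrac13\|v_{\rm stiff}\|^2\le F''(z;v)\le242\,\big(m^2\|v_{\rm stiff}\|^2+\|v_{\rm soft}\|^2\big).$$

Pf: First let $v$ lie in block $j$. Put $\omega_t:=w_t(v)$, $\sigma_t':=\sigma'(c_tw_t(z))$, and $\hat v:=\sum_t\sigma_t'\omega_tp_t$. Differentiation gives

$$F_j''(z;v)=\|v-\hat v\|^2+\sum_t\gamma_tc_t\omega_t^2,\qquad\gamma_t=17\phi''(c_tw_t)-\sigma''(c_tw_t)\langle e^j,p_t\rangle,$$

with $\psi$ in place of $\phi$ when $t=m+1$. By (3), $0\le\gamma_t\le33$. Moreover $\gamma_t\ge1$ whenever $t\le m$ and $\sigma_t'\ne0$. Since $p_{m+1}$ vanishes on the stiff variables,

$$\|v_{\rm stiff}\|\le\|v-\hat v\|+\sqrt2\sum_{t\le m}\sigma_t'|\omega_t|\le\|v-\hat v\|+\sqrt2\Big(\sum_{t\le m}\gamma_tm\omega_t^2\Big)^{1/2}\le\big(3F_j''(z;v)\big)^{1/2}.$$

For the upper bound let $E_j:=m^2\|v_{\rm stiff}\|^2+\|v_{\rm soft}\|^2$. By (2), $m\sum_{t\le m}\omega_t^2\le4E_j$ and $\omega_{m+1}^2\le2E_j$. Hence

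$$\|\hat v\|^2\le2\Big(\sum_t|\omega_t|\Big)^2\le4\sum_tc_t\omega_t^2\le24E_j .$$

Since $\|v\|^2\le E_j$, it follows that $F_j''(z;v)\le36E_j+33\cdot6E_j=234E_j$.

For general $v$, apply these bounds to its part in each block. The $j$th link adds a quantity between $0$ and $\ell_j(v)^2\le4E_j+4E_{j+1}$. Summation over $j$ gives the result. ∎

The function $F$ is a perturbation of the quadratic form

$$Q(z):=\sum_{j=1}^K\Big(\frac12\|z^j-\Pi z^j\|^2+\frac{17m}2\sum_{t\le m}(w_t^j)^2\Big)+\frac12\sum_{j<K}\ell_j^2 .$$

Indeed, with $\bar\phi(s):=\phi(s)-s^2/2$, the difference $g:=F-Q$ equals

$$\sum_j\Big(\frac12\|e^j\|^2+\frac{17}m\sum_{t\le m}\bar\phi(mw_t^j)+17\psi(w^j_{m+1})\Big)+\sum_{j<K}\bar\phi(\ell_j).$$

Its gradient is a combination of at most $K(m+2)$ forms $w_t^j$ and $\ell_j$, each of norm at most $3\sqrt m$. The coefficient of $w_t^j$ is $\theta'(c_tw_t)\langle e^j,p_t\rangle+17\bar\phi'(c_tw_t)$, with $\psi'$ in place of $\bar\phi'$ when $t=m+1$. The coefficient of $\ell_j$ is $\bar\phi'(\ell_j)$.

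These coefficients are bounded by an absolute constant. So are their derivatives at $\tau=1$ along the ray $\tau z$, because $s\theta'(s)$, $s\theta''(s)$, $s\bar\phi''(s)$ and $s\psi''(s)$ are bounded. Thus, for an absolute constant $C_0\ge1$ and all $z$,

$$\|\nabla g(z)\|\le\Lambda,\qquad\|\nabla^2g(z)z\|\le\Lambda,\qquad|g(z)|\le\Lambda\|z\|,\qquad\Lambda:=C_0Km^{3/2}.\tag{4}$$

Flat zones of fixed width would not conceal the groups from very distant queries. We therefore let their width grow with $\|x\|$. Define

$$\delta:=\frac{\epsilon}{10^4\Lambda Jm^4},\qquad r=r(x):=\delta\sqrt{1+\|x\|^2},$$

$$f(x):=r^2F(x/r)+\frac\mu2\|x\|^2-y^1(x),\qquad f_0(x):=Q(x)+\frac\mu2\|x\|^2-y^1(x).$$

**Lemma 4:** The function $f$ is $C^\infty$, belongs to $\mathcal F(\kappa)$, and satisfies $f''(x;v)\ge\frac\mu2\|v\|^2$. If $\|x\|\le6m^2$, then $r\le7\delta m^2$ and $|f(x)-f_0(x)|\le\epsilon/100$.

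Pf: Since $Q$ is a quadratic form, $f-f_0=r^2g(z)$, where $z:=x/r$ and $\|z\|\le1/\delta$. The derivatives of $r$ along $v$ satisfy $|r'|\le\delta\|v\|$ and $0\le rr''\le\delta^2\|v\|^2$. The second derivative of $r^2g(x/r)$ along $v$ is

$$g''(z;v)+2r'\langle\nabla g-\nabla^2g\,z,v\rangle+r'^2\big(2g-2\langle\nabla g,z\rangle+\langle\nabla^2g\,z,z\rangle\big)+rr''\big(2g-\langle\nabla g,z\rangle\big).$$

By (4), the last three terms have total absolute value at most $(4+5+3)\Lambda\delta\|v\|^2\le\frac\mu2\|v\|^2$. So $f''(x;v)-F''(z;v)$ lies between $\frac\mu2\|v\|^2$ and $\frac{3\mu}2\|v\|^2$.

Consider the diagonal form $\mathcal D(v):=\|v_{\rm stiff}\|^2+\mu\|v_{\rm soft}\|^2$. Lemma 3 now gives

$$\tfrac13\mathcal D(v)\le f''(x;v)\le243m^2\,\mathcal D(v).$$

Since $729m^2\le\kappa$, this proves (1). On the stated ball, $r\le7\delta m^2$, and so $|f-f_0|\le r\Lambda\|x\|\le42\delta\Lambda m^4\le\epsilon/100$. ∎

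The next lemma shows that a nearly optimal point must reach the second half of the chain.

**Lemma 5:** We have $f(0)-\min f\le2m$. If $|w_t^j(x)|<r(x)/m$ for all $j>J$ and all $t$, then $f(x)-\min f>2m\epsilon$.

Pf: We first compute the minimizer $x^*$ of $f_0$. In each block it lies in the range of $\Pi$, so it is described by $a=(a_1,\dots,a_m)$ and $b=a_{m+1}$. In these coordinates,

$$f_0=\frac12\sum_j\big((a^j)^TWa^j+\mu b_j^2\big)+\frac12\sum_{j<K}\ell_j^2-y^1,\qquad a^TWa:=17m\sum_{t\le m}w_t^2+\frac\mu m\sum_{t\le m}a_t^2 .$$

Write $y=b+u^Ta$ and $w_{m+1}=b-\bar u^Ta$, so that $u^Ta$ is the mean of $a_1,\dots,a_m$ and $\bar u^Ta=a_m$. By Cauchy–Schwarz, $a_t^2\le a^TWa/17$ for $t\le m$. Hence the numbers

$$\alpha:=u^TW^{-1}u,\qquad\bar\alpha:=\bar u^TW^{-1}\bar u,\qquad\beta:=u^TW^{-1}\bar u$$

are at most $1/17$ in absolute value. Also $\alpha+\bar\alpha+2\beta\ge0$.

Put $\lambda_0:=1$, $\lambda_K:=0$, and $\lambda_j:=\ell_j(x^*)$ for $0<j<K$. The optimality conditions are

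$$b_j^*=m^2(\lambda_{j-1}-\lambda_j),\qquad Wa^j=\lambda_{j-1}u+\lambda_j\bar u .$$

Substituting them into the definition of $\ell_j$ yields

$$(m^2-\beta)(\lambda_{j-1}-2\lambda_j+\lambda_{j+1})=(1+\alpha+\bar\alpha+2\beta)\lambda_j\qquad(0<j<K).$$

The ratio $(1+\alpha+\bar\alpha+2\beta)/(m^2-\beta)$ lies in $(0,2/m^2]$. It therefore equals $2\cosh\omega-2$ for some $0<\omega\le\sqrt2/m$. Using the concavity of $1-e^{-s}$, we obtain

$$1\ge\lambda_j=\frac{\sinh((K-j)\omega)}{\sinh(K\omega)}\ge e^{-j\omega}\Big(1-\frac jK\Big).$$

Consequently,

$$-f_0(x^*)=\tfrac12y^1(x^*)=\tfrac12\big(m^2(1-\lambda_1)+\alpha+\beta\lambda_1\big)\le\tfrac12\big(m^2(\omega+1/K)+\tfrac2{17}\big)\le m,$$

$$\sum_{j>J}b_j^*=m^2\lambda_J\ge\tfrac12m^2e^{-3L/2}.\tag{5}$$

Both $f$ and $f_0$ vanish at $0$ and have gradient $-p_1^1$ there. So both are at least $\frac\mu4\|x\|^2-\sqrt2\|x\|$, which is positive for $\|x\|>6m^2$. Their minimizers thus lie in the ball of Lemma 4, and the first assertion follows.

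It suffices to prove the second assertion in this ball. Indeed, the point $0$ satisfies its hypothesis, and $f>f(0)$ outside the ball. In the ball, $|a_{m+1}^j(x)|=|\sum_tw_t^j(x)|\le2r$ for $j>J$. The sum of these $J$ numbers is at most $14\delta m^2J\le\frac14m^2e^{-3L/2}$. By (2), (5) and Cauchy–Schwarz,

$$f_0(x)-f_0(x^*)\ge\frac\mu2\|x-x^*\|^2\ge\frac\mu{2J}\Big(\frac{m^2}4e^{-3L/2}\Big)^2\ge\frac m{32}e^{-4L}.$$

Since $\epsilon\le e^{-5L}$ and $e^L>128$, the right side exceeds $4m\epsilon$. Replacing $f_0$ by $f$ loses at most $\epsilon/50$. ∎

It remains to show that the chain is uncovered slowly. List the random data as $O_1,O_2,\dots$ in the following order: the signs of block 1, its groups $G_1,\dots,G_m$, the signs of block 2, its groups, and so on.

Suppose that $O_1,\dots,O_k$ comprise all data of the blocks before $j$, the signs of block $j$, and its first $t$ groups, where $0\le t\le m$. Call the following forms *$k$-late*:

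* $w_s^j$ for $s\ge t+2$;
* all $w_s^i$ and $y^i$ for $i>j$.

Call a point $x$ *$k$-blind* if every $k$-late form has absolute value less than $r(x)/m$ at $x$.

**Lemma 6:** Let $1\le k\le J(m+1)$.

(a) There is a function $f_k$, determined by $O_1,\dots,O_{k+1}$, that agrees with $f$ near every $k$-blind point.

(b) A point determined by $O_1,\dots,O_k$ fails to be $k$-blind with probability at most $2K(m+2)\exp(-N\delta^2/(8m^3))$.

Pf: (a) In the definition of $F$, replace by zero each occurrence of $\sigma$, $\phi$ or $\psi$ whose argument involves only $k$-late forms. Define $f_k$ from the result in the way that $f$ was defined from $F$. Near a $k$-blind point the arguments in question lie in $(-1,1)$, so $f_k=f$ there.

In blocks $i>j$ only $\frac12\|z^i\|^2$ remains. If $t<m$, the links $\ell_i$ with $i\ge j$ disappear, and block $j$ retains only $w_s$ and $p_s$ for $s\le t+1$. These need just one further item, $O_{k+1}=G_{t+1}$. If $t=m$, block $j$ is completely known. The only further item needed is then the sign vector in $y^{j+1}$, which is again $O_{k+1}$.

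(b) Condition on $O_1,\dots,O_k$. Then the point $x$ is fixed and the rows are independent. We may assume $x\ne0$. A $k$-late form equals $N^{-1}\sum_\rho Z_\rho$, with one term for each row $\rho$ of its block, and $|Z_\rho|\le B_\rho:=2\max_{i\in\rho}|x_i|$.

Each $Z_\rho$ has mean zero. In block $j$ this holds because the labels greater than $t$ are exchangeable. In later blocks it holds because the signs are still random. Hoeffding's inequality [Hoeffding 63] states that

$$\Pr\Big(\Big|\sum_\rho Z_\rho\Big|\ge s\Big)\le2\exp\Big(-s^2\Big/\Big(2\sum_\rho B_\rho^2\Big)\Big).$$

Here $\sum_\rho B_\rho^2\le4mN\|x\|^2$, and we take $s=Nr/m\ge N\delta\|x\|/m$. There are at most $K(m+2)$ forms to consider. ∎

**Theorem 2:** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $0<\epsilon\le c$, and $n\ge(\kappa/\epsilon)^C$. Then there is a probability distribution on $C^\infty$ functions in $\mathcal F(\kappa)$, each with optimality gap at most $1$ at the origin, on which every method with at most $c\,\kappa\log(1/\epsilon)$ rounds returns a point of gap at most $\epsilon$ with probability at most $e^{-\sqrt n}$.

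Pf: We use $f/(2m)$. By Lemmas 4 and 5 it lies in $\mathcal F(\kappa)$ and has gap at most $1$ at the origin. It suffices to treat $R:=m^2L$ rounds, since $R\ge c\,\kappa\log(1/\epsilon)$ for a suitable $c$. Note that $R+1\le J(m+1)$.

Fix the random bits of the method, and regard the returned point as the query of round $R+1$. Consider the simulated run in which round $k$ is answered from $f_k/(2m)$. By induction and Lemma 6(a), the queries of round $k$ in this run are determined by $O_1,\dots,O_k$. By Lemma 6(b), the probability that some query of some round $k$ is not $k$-blind is at most

$$2(R+1)K(m+2)\,e^{\sqrt n}\exp\big(-N\delta^2/(8m^3)\big).$$

The quantities $m$, $K$, $R$ and $1/\delta$ are bounded by fixed powers of $\kappa/\epsilon$, and $N=\lfloor n/(2mK)\rfloor$. If $C$ is large enough, this probability is therefore at most $e^{-\sqrt n}$.

Outside this event, the simulated and true runs coincide, and the returned point is $(R+1)$-blind. All forms $w_t^j$ with $j>J$ are $(R+1)$-late, so Lemma 5 shows that the gap exceeds $\epsilon$. Averaging over the random bits completes the proof. ∎

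For large $C$, Algorithm APL makes fewer than $e^{\sqrt n}$ queries per round in this range of parameters. Theorems 1 and 2 thus determine the number of rounds up to an absolute constant factor.

## 5. Quadratic objective functions

Now let $f$ have a constant positive definite Hessian $H$, with $n\ge2$. A difference of gradients is a product $Hv$, and the numbers $q_j$ of section 2 are the diagonal entries of $H$. Let $\kappa^*$ be the least $\kappa$ for which (1) holds. Equivalently, $\kappa^*$ is the least condition number $\operatorname{cond}(EHE)$ over positive diagonal matrices $E$.

A nearly optimal $E$ is computed in [Jambulapati, et al 23] by semidefinite programming, with $(\kappa^*)^{3/2}$ products up to logarithmic factors. We borrow from that work a homotopy that keeps the linear systems well conditioned.

In place of the semidefinite program, we apply the method of [Frank and Wolfe 56] in a box to the *logarithms* of the scale factors. Convexity of spectral quantities in such variables is known ([Sezginer and Overton 90], [Doğan, et al 25]), and the box geometry is familiar from the scaling of nonnegative matrices [Cohen, et al 17]. What we need in addition is a smoothing whose curvature in the $\ell_\infty$ norm is only logarithmic in $n$.

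Let a bound $\bar\kappa\ge\max\{3,\kappa^*\}$ be given, and let $0<\eta<1$. Scale $H$ to have unit diagonal. An optimal $D$ in (1) then has diagonal entries in $[1/\kappa^*,1]$, so $\bar\kappa^{-1}I\preceq H\preceq\bar\kappa I$. Put $R:=\log\bar\kappa$ and $p:=2\lceil\eta^{-1}\log n\rceil$. For $\xi\in\mathbb R^n$ and $\lambda\ge0$ define

$$E:=\operatorname{diag}(e^{\xi_i/2}),\qquad B:=E(H+\lambda I)E,\qquad\Phi_\lambda(\xi):=\frac1p\log\operatorname{tr}B^p+\frac1p\log\operatorname{tr}B^{-p}.$$

**Lemma 7:**

(a) $\log\operatorname{cond}B\le\Phi_\lambda(\xi)\le\log\operatorname{cond}B+\eta$.

(b) $\partial\Phi_\lambda/\partial\xi_i=(B^p)_{ii}/\operatorname{tr}B^p-(B^{-p})_{ii}/\operatorname{tr}B^{-p}$, and $0\le\Phi_\lambda''(\xi;v)\le2p\|v\|_\infty^2$.

(c) For each $\lambda$ there is a $\xi^*$ with $\|\xi^*\|_\infty\le R$ and $\Phi_\lambda(\xi^*)\le\log\kappa^*+\eta$.

(d) Replacing $\lambda$ by $e^{-\tau}\lambda$, where $\tau\ge0$, increases $\Phi_\lambda(\xi)$ by at most $\tau$.

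Pf: (a) Each trace is between one and $n$ times the largest eigenvalue of its matrix, and $(2/p)\log n\le\eta$.

(b) Let $V:=\operatorname{diag}(v)$. Along $\xi+tv$, the first trace is $Z(t)=\operatorname{tr}\big((e^{tV}B)^p\big)$. At $t=0$,

$$Z'=p\operatorname{tr}(VB^p),\qquad Z''=p\sum_{k=0}^{p-1}\operatorname{tr}(VB^kVB^{p-k}).$$

In an orthonormal eigenbasis of $B$, with eigenvalues $\beta_a$, the $k$th trace in this sum is $\sum_{a,b}V_{ab}^2\beta_a^k\beta_b^{p-k}$. This is at least $\sum_aV_{aa}^2\beta_a^p$, so $Z'^2\le ZZ''$ by Cauchy–Schwarz. By the weighted arithmetic-geometric mean inequality, the same trace is at most $\operatorname{tr}(V^2B^p)\le\|v\|_\infty^2Z$. Hence $0\le(p^{-1}\log Z)''\le p\|v\|_\infty^2$. The second term of $\Phi_\lambda$ is treated in the same way, with $B^{-1}$ and $-v$.

(c) We have $D+\lambda I\preceq H+\lambda I\preceq\kappa^*(D+\lambda I)$. Take $\xi_i^*=\log\big((1+\lambda)/(D_{ii}+\lambda)\big)\in[0,R]$ and apply (a).

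(d) Each ordered eigenvalue of $B$ is multiplied by a factor in $[e^{-\tau},1]$. ∎

The gradient in (b) can be estimated by random projections, as in [Spielman and Srivastava 11].

**Lemma 8:** Suppose that $\operatorname{cond}B\le e^4\kappa^*$, and let $0<\nu'<1$. A vector $\tilde g$ satisfying $\|\tilde g-\nabla\Phi_\lambda(\xi)\|_1\le\eta/(2R)$ with probability at least $1-\nu'$ can be computed with $\sqrt{\kappa^*}\,(\eta^{-1}\log(n\bar\kappa/\nu'))^{O(1)}$ products by $H$.

Pf: Put $\rho:=\eta/(32R)$, $q:=p/2$, and $k:=\lceil8\rho^{-2}\log(4n/\nu')\rceil$. For each of $P=B^q$ and $P=B^{-q}$, draw independent standard Gaussian vectors $\omega^1,\dots,\omega^k$, and compute $y^l$ with

$$\|y^l-P\omega^l\|_2\le\rho\|P\omega^l\|_2.\tag{6}$$

Estimate $\operatorname{diag}(P^2)/\operatorname{tr}P^2$ by normalizing the vector with entries $\sum_l(y_i^l)^2$ to have sum one.

The quantity $\sum_l(P\omega^l)_i^2/(P^2)_{ii}$ is chi-squared with $k$ degrees of freedom. It lies in $[(1-\rho)k,(1+\rho)k]$ except with probability $2e^{-k\rho^2/8}$. With probability at least $1-\nu'$, this holds for all $i$ and both choices of $P$.

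By (6), passing from $P\omega^l$ to $y^l$ causes a further relative $\ell_1$ error of at most $3\rho$ in the vector of squares. Normalization at most doubles a relative $\ell_1$ error. Each estimate thus has $\ell_1$ error at most $8\rho$, and their difference $\tilde g$ has error at most $16\rho=\eta/(2R)$.

For $P=B^q$, (6) is achieved with $q$ products. For $P=B^{-q}$, solve $q$ successive systems by conjugate gradients, each to relative residual $\tau:=\rho/(p(e^4\bar\kappa)^q)$. The accumulated error is at most

$$\big((1+\tau)^q-1\big)\|B^{-1}\|_2^q\|\omega^l\|_2\le p\tau(\operatorname{cond}B)^q\|P\omega^l\|_2,$$

which gives (6). By the standard conjugate gradient bound, each solve takes $O(\sqrt{\kappa^*}\log(\bar\kappa/\tau))$ products. ∎

**Algorithm SCALE**

(0) Set $\xi=0$, $\lambda=\bar\kappa/\eta$, $\gamma=\eta/(4pR^2)$, and $T=\lceil2\log(\bar\kappa/\eta)/(\gamma\eta)\rceil$. Let $\nu$ be the allowed failure probability.

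(1) Repeat $T$ times: compute $\tilde g$ as in Lemma 8, with $\nu'=\nu/T$ and fresh random vectors, and set
$$\zeta=-R\operatorname{sign}(\tilde g),\qquad\xi\leftarrow(1-\gamma)\xi+\gamma\zeta,\qquad\lambda\leftarrow e^{-\gamma\eta}\lambda .$$

(2) Return $E$, multiplied by the initial scaling to unit diagonal. ∎

**Theorem 3:** Let a positive definite matrix $H$ be given by its diagonal and a routine for products. Let $\bar\kappa\ge\max\{3,\kappa^*\}$ be known, and let $\eta,\nu\in(0,1)$. In exact arithmetic and with probability at least $1-\nu$, Algorithm SCALE returns $E$ with $\operatorname{cond}(EHE)\le e^{5\eta}\kappa^*$ after

$$\sqrt{\kappa^*}\,\big(\eta^{-1}\log(n\bar\kappa/\nu)\big)^{O(1)}$$

products by $H$, with $O(n)$ further operations per product.

Pf: We show that $\Psi:=\Phi_\lambda(\xi)-\log\kappa^*$ stays at most $4\eta$ as long as the gradient estimates are accurate. By Lemma 7(a), this bound supplies the hypothesis of Lemma 8 at the next step. The probability of any failure is then at most $T\nu'=\nu$.

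Initially $\operatorname{cond}B\le1+\eta$, so $\Psi\le2\eta$. All iterates lie in the box $\|\xi\|_\infty\le R$, and $\zeta$ minimizes $\tilde g^T\zeta$ over that box. Let $g:=\nabla\Phi_\lambda(\xi)$. Convexity and Lemma 7(c) give

$$g^T(\zeta-\xi)\le g^T(\xi^*-\xi)+(g-\tilde g)^T(\zeta-\xi^*)\le(\eta-\Psi)+\eta .$$

By Lemma 7(b), the second-order term in the change of $\Phi_\lambda$ is at most $p(2\gamma R)^2=\gamma\eta$. By Lemma 7(d), the change of $\lambda$ adds at most $\gamma\eta$. The new value of $\Psi$ is therefore at most $(1-\gamma)\Psi+4\gamma\eta\le4\eta$.

At the end $\lambda\le\eta/\bar\kappa$, so $H\preceq H+\lambda I\preceq(1+\eta)H$. Hence $\operatorname{cond}(EHE)\le(1+\eta)e^{4\eta}\kappa^*\le e^{5\eta}\kappa^*$. The number of products is $T$ times that in Lemma 8. ∎

Preconditioned conjugate gradients then minimizes the quadratic over $\mathbb R^n$ with $O(\sqrt{\kappa^*}\log(1/\epsilon))$ further products. The loss in Theorem 2 is thus caused by variation of the Hessian from point to point.

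## 6. Computational Aspects

Within one pass of Algorithm APL, the linear programs differ only in their cost vectors. If $X$ is a network flow polyhedron, each of them is a minimum cost flow problem. If $X$ is a product of polyhedra, each of them splits into independent problems.

Lemma 2 and Theorem 1 use only that $S$ is separable, that $S(0)=0$ and $\nabla S(0)=0$, and that $D\preceq\nabla^2S\preceq\kappa D$. One may therefore replace $S$ in every pass by $\frac12\sum_jq_jd_j^2$, with the $q_j$ computed once at $x^0$. The whole run then needs only $n+1$ function values in addition to its gradients.

Theorem 2 is a worst-case statement in high dimension, and it places no bound on third derivatives. It does not exclude gains from learning a scaling when $n$ is small or the Hessian varies slowly. We have not determined the least dimension in which it holds, or the exact complexity under the more general hypothesis of Lemma 1. The logarithmic factors in Theorem 3 have not been optimized, and we report no numerical experiments.

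## References

M. B. Cohen, A. Madry, D. Tsipras, and A. Vladu: "Matrix scaling and balancing via box constrained Newton's method and interior point methods", *Proc. FOCS*, 2017.

J. Diakonikolas and C. Guzmán: "Lower bounds for parallel and randomized convex optimization", arXiv:1811.01903, 2018.

M. L. Doğan, A. Ergür, and E. Tsigaridas: "Optimal preconditioning is a geodesically convex optimization problem", preprint, 2025.

M. Frank and P. Wolfe: "An algorithm for quadratic programming", *Naval Research Logistics Quarterly*, 3, 95-110, 1956.

P. Gangl, N. Nees, and M. Stingl: "Efficient and accurate separable models for discrete material optimization: A continuous perspective", arXiv:2302.05144, 2023.

W. Gao, Y.-C. Chu, Y. Ye, and M. Udell: "Gradient methods with online scaling", *Proc. COLT*, 2025.

W. Hoeffding: "Probability inequalities for sums of bounded random variables", *Journal of the American Statistical Association*, 58, 13-30, 1963.

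A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian: "Structured semidefinite programming for recovering structured preconditioners", *Proc. NeurIPS*, 2023.

F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey: "Searching for optimal per-coordinate step-sizes with multidimensional backtracking", *Proc. NeurIPS*, 2023.

R. R. Meyer: "Trust region methods for piecewise-linear approximation", University of Wisconsin Computer Sciences Technical Report #626, 1985.

A. Nemirovski: "On parallel complexity of nonsmooth convex optimization", *Journal of Complexity*, 10, 451-463, 1994.

Yu. Nesterov: *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

Yu. Nesterov: "Smooth minimization of non-smooth functions", *Mathematical Programming*, 103, 127-152, 2005.

R. S. Sezginer and M. L. Overton: "The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices", *IEEE Transactions on Automatic Control*, 35, 229-230, 1990.

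D. A. Spielman and N. Srivastava: "Graph sparsification by effective resistances", *SIAM Journal on Computing*,
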